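# Bounds for the concentration of a statistic in terms of its linear part

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\mathbb T$ be a square integrable, $\mathbb R^d$-valued statistic of independent observations. At every scale we bound the concentration function of $\mathbb T$, up to a constant depending only on $d$, by that of its linear part plus an explicit multiple of the Efron–Stein sum of the remainder. For $d=1$, any prescribed non-degenerate linear part and any prescribed bound on that sum, this identifies a critical scale $\lambda_*$. Above it, $\mathbb T$ is at most a constant times as concentrated as its linear part, while some admissible statistic has an atom of order at least $\lambda_*$. Applications are given to vector-valued statistics, to symmetric statistics with a non-lattice linear part, and to perturbed sums of random signs.

*Key words and phrases:* Concentration function, Hoeffding decomposition, Efron–Stein sum, trace inequality, Cramér's condition, Littlewood–Offord problem.

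*A.M.S. classification:* 60E15, 62E20.

## 1 Introduction and results

Let $X_1,\dots,X_n$ be independent random variables with values in arbitrary measurable spaces, and let $\mathbb T=\mathbb T(X_1,\dots,X_n)$ be an $\mathbb R^d$-valued statistic with $\mathbb E|\mathbb T|^2<\infty$. We write its Hoeffding decomposition as

$$\mathbb T=\mathbb E\,\mathbb T+\mathbb T_1+\dots+\mathbb T_n,\qquad \mathbb T_l:=\sum_{|A|=l}T_A, \tag{1}$$

and call $\mathbb T_1=\sum_jT_j$ the *linear part*. The *concentration function* of a random vector $Y$ is

$$Q(Y,\lambda):=\sup_{x\in\mathbb R^d}\mathbb P(|Y-x|\le\lambda/2),\qquad \lambda\ge0 .$$

For $d=1$ and $\operatorname{var}\mathbb T_1=1$, Alberink and Bentkus (1999) proved that

$$Q(\mathbb T,\lambda)\le c\max\{\lambda,\beta,\Delta^2\},\qquad \beta:=\sum_j\mathbb E|T_j|^3,\quad \Delta^2:=\sum_{l\ge2}\binom l2\mathbb E|\mathbb T_l|^2. \tag{2}$$

They interpret (2) as saying that the concentration of $\mathbb T$ is mainly decided by $\mathbb T_1$. However, $\mathbb T_1$ enters (2) only through $\beta\ge n^{-1/2}$, and a sum of independent variables may be well spread out on far finer scales. This suggests the question of the present paper: *down to which scale is $Q(\mathbb T,\lambda)$ bounded by a constant times $Q(\mathbb T_1,\lambda)$?*

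One might guess that $Q(\mathbb T,\lambda)\le c\,(Q(\mathbb T_1,\lambda)+\Delta^2)$ for all $\lambda$. This is false. Take independent random signs $\varepsilon_0,\dots,\varepsilon_n$, an independent standard normal $Y$, and

$$\mathbb T=n^{-1/2}(\varepsilon_1+\dots+\varepsilon_n+Y)+n^{-1/2}\varepsilon_0Y .$$

The linear part has a density bounded uniformly in $n$, and $\Delta^2=n^{-1}$. Yet the event $\varepsilon_0=-1$ produces an atom of order $n^{-1/2}$. The answer must therefore depend on how close the linear part is to having an arithmetic structure.

For sums, the role of such structure is well understood; see Esseen (1968), Halász (1977) and Rudelson and Vershynin (2009). For non-linear statistics, concentration bounds follow from the normal approximations of Chen and Shao (2007), Bentkus, Jing and Zhou (2009), Shao and Zhang (2022) and Jing, Liu, Wang and Zhou (2026). The last of these reaches the error $\beta+\operatorname{var}(\mathbb T-\mathbb T_1)$ for an adjusted approximation to symmetric statistics of fixed order. All of these bounds contain $\beta$. Finer scales are reached by the Edgeworth expansions of Bentkus, Götze and Van Zwet (1997) and Bloznelis and Götze (2022). These concern symmetric statistics of i.i.d. samples and require Cramér's condition together with moment conditions on the higher order parts. We know of no earlier comparison that holds for every linear part and at every scale.

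The results are stated below and proved in Section 2. Section 3 contains the applications.

Let $\mathbb E_j$ denote integration over $X_j$ alone and let $D_j:=1-\mathbb E_j$. The *Efron–Stein sum* of a square integrable statistic $W$ is

$$\mathcal E(W):=\sum_{j=1}^n\mathbb E|D_jW|^2 .$$

With a sum $L=\sum_j\xi_j$ of $\mathbb R^d$-valued variables $\xi_j=\xi_j(X_j)$ we associate

$$\psi(t):=\sum_{j=1}^n\big(1-|\mathbb E\,e^{i\langle t,\xi_j\rangle}|^2\big),\qquad J(a):=\int_{|t|\le a}\frac{|t|^2}{1+\psi(t)}\,dt. \tag{3}$$

We write $u\ll v$ if $u\le cv$ with $c$ depending only on $d$, and $u\asymp v$ if $u\ll v\ll u$.

**Theorem 1.1.** *Let $L=\sum_j\xi_j(X_j)$, and let $W$ be any square integrable $\mathbb R^d$-valued function of $X_1,\dots,X_n$. Then, for all $\lambda>0$,*

$$Q(L+W,\lambda)\ll Q(L,\lambda)+\mathcal E(W)\,\lambda^dJ(1/\lambda). \tag{4}$$

No moment or smoothness condition is imposed on the $\xi_j$. For $L=\mathbb T_1$ and $W=\mathbb T-\mathbb T_1$ we have

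$$\mathcal E(\mathbb T-\mathbb T_1)=\sum_{l\ge2}l\,\mathbb E|\mathbb T_l|^2\le2\Delta^2, \tag{5}$$

and (4) implies (2) as well as a version in $\mathbb R^d$; see Corollary 3.1.

Our second result shows that the integral $J$ gives the right scale, whatever the linear part. Let $d=1$ and $n\ge2$. Fix $\delta>0$ and independent centered variables $\xi_1,\dots,\xi_n$ whose sum $L$ has variance 1. Put

$$M(\lambda,\delta):=\sup Q(\mathbb T,\lambda).$$

The supremum is over all statistics of $n$ independent observations, on arbitrary sample spaces, such that each $T_j$ is distributed as $\xi_j$ and $\mathcal E(\mathbb T-\mathbb T_1)\le\delta^2$. Define

$$\lambda_*:=1/a_*,\qquad a_*:=\min\{a\ge1:\ \delta^2J(a)\ge1\}. \tag{6}$$

**Theorem 1.2.** *In this setting, for all $\lambda\ge0$,*

$$Q(L,\lambda)+\lambda_*\ \ll\ M(\lambda,\delta)\ \ll\ Q(L,\max\{\lambda,\lambda_*\}). \tag{7}$$

*If the $\xi_j$ are identically distributed, the lower bound remains true when the supremum is restricted to symmetric statistics of i.i.d. samples.*

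Thus $M(\lambda,\delta)\asymp Q(L,\lambda)$ for $\lambda\ge\lambda_*$, and the comparison fails whenever $Q(L,\lambda)$ is of smaller order than $\lambda_*$. If $Q(L,\lambda_*)\ll\lambda_*$, then (7) gives the order of $M(\lambda,\delta)$ for every $\lambda$. For example, let $L$ be a normalized sum of i.i.d. copies of a fixed variable satisfying Cramér's condition, and let $\delta^2=n^{-1}$. Then the largest possible atom is of exact order $n^{-2/3}$; see Corollary 3.2.

Two limitations should be noted. The two sides of (7) need not match when $\lambda<\lambda_*$ and $Q(L,\lambda_*)$ is much larger than $\lambda_*$. Also, the lower bound refers to a prescribed Efron–Stein sum, and we do not claim it when $\Delta^2$ is prescribed instead.

The proof of Theorem 1.1 does not estimate the characteristic function of $L+W$. We gradually make $W$ independent of $L$ by resampling random subsets of the observations, a device related to the randomization of Bentkus, Bloznelis and Götze (1996). The cost is controlled, one band of frequencies at a time, by a trace inequality from potential theory (cf. Stollmann and Voigt (1996)). We also use the subadditivity of $\psi^{1/2}$, as in Halász (1977). The extremal statistic in Theorem 1.2 is a sawtooth function of $L$ multiplied by a truncated potential. That a non-linear part can create a hidden lattice was observed by Götze and Van Zwet; see Example 1 in Bloznelis and Götze (2022).

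## 2 Proofs of the Theorems

### 2.1 Resampling and the Efron–Stein sum

Write $X=(X_1,\dots,X_n)$, and let $X^{(j)}$ be $X$ with $X_j$ replaced by an independent copy. If $f=\sum_Af_A$ is the Hoeffding decomposition of $f\in L^2$, then

$$\mathcal E(f)=\tfrac12\sum_j\mathbb E|f(X)-f(X^{(j)})|^2=\sum_A|A|\,\mathbb E|f_A|^2 .$$

In particular, $\mathcal E^{1/2}$ is a seminorm and $\mathbb E|f-\mathbb Ef|^2\le\mathcal E(f)$.

For $0\le s\le\infty$, let $X^s$ be obtained from $X$ by replacing each coordinate, independently and with probability $1-e^{-s}$, by an independent copy. The pair $(X,X^s)$ is exchangeable. The operators

$$P_sf:=\mathbb E(f(X^s)\mid X)=\sum_Ae^{-s|A|}f_A$$

form a self-adjoint, positivity preserving semigroup, with $P_\infty f=\mathbb Ef$. For $\kappa>0$ let

$$R_\kappa:=\int_0^\infty e^{-\kappa s}P_s\,ds=\Big(\kappa+\sum_jD_j\Big)^{-1}.$$

**Lemma 2.1.** *Let $f\ge0$ be bounded and $0\le s\le\infty$. Then*

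$$\mathcal E(\sqrt{P_sf})\le\mathcal E(\sqrt f),\qquad \mathbb E(\sqrt f-\sqrt{P_sf})^2\le2\min\{s,1\}\,\mathcal E(\sqrt f).$$

*Proof of Lemma 2.1.* Put $w=\sqrt f$. For fixed $X$, the number $\sqrt{P_sf}$ is the $L^2$ norm of $w(X^s)$ with respect to the resampling.

Resample $X$ and $X^{(j)}$ using the same set of coordinates and the same new values. The resulting vectors coincide if $j$ is resampled, and otherwise they are distributed as $(X,X^{(j)})$. The triangle inequality for the norm gives

$$\mathbb E\big(\sqrt{P_sf}(X)-\sqrt{P_sf}(X^{(j)})\big)^2\le\mathbb E\big(w(X)-w(X^{(j)})\big)^2,$$

and summation over $j$ proves the first claim. In the same way,

$$\mathbb E(w-\sqrt{P_sf})^2\le\mathbb E(w(X)-w(X^s))^2=2\sum_{A\ne\emptyset}(1-e^{-s|A|})\,\mathbb Ew_A^2 .$$

Since $1-e^{-s|A|}\le\min\{s,1\}|A|$, the second claim follows. $\square$

The next lemma is the standard trace inequality mentioned above. We include its short proof.

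**Lemma 2.2.** *Let $k\ge0$ be bounded, $v\in L^2$ real and $\kappa>0$. Then*

$$\mathbb E\,kv^2\le\|R_\kappa k\|_\infty\big(\mathcal E(v)+\kappa\,\mathbb Ev^2\big).$$

*Proof of Lemma 2.2.* By exchangeability and the inequality $2v(X)v(X^s)\le v(X)^2+v(X^s)^2$, we have $\mathbb E\,kv\,P_s(kv)\le\mathbb E\,kv^2P_sk$. Hence $\mathbb E\,kv\,R_\kappa(kv)\le\|R_\kappa k\|_\infty\mathbb E\,kv^2$. By the Cauchy–Schwarz inequality,

$$(\mathbb E\,kv^2)^2\le\mathbb E\,vR_\kappa^{-1}v\cdot\mathbb E\,kv\,R_\kappa(kv).$$

It remains to note that $\mathbb E\,vR_\kappa^{-1}v=\mathcal E(v)+\kappa\mathbb Ev^2$. $\square$

### 2.2 Estimates for the linear part

Let $\rho(z):=(1+|z|)^{-d-1}$. Covering by balls of diameter $\lambda$ shows that, for any random vector $Y$, any $x$ and any $K\ge1$,

$$Q(Y,K\lambda)\ll K^dQ(Y,\lambda),\qquad \mathbb E\,\rho\big((Y-x)/\lambda\big)\ll Q(Y,\lambda). \tag{8}$$

Fix a function $H(z)=\int\widehat H(t)e^{i\langle t,z\rangle}dt$ such that $H\ge0$, $H\ge1$ on the unit ball, and $\widehat H$ is smooth and supported in $|t|\le\frac1{16}$. One may take a multiple of $(\int\eta(t)\cos\langle t,z\rangle\,dt)^2$, where $\eta\ge0$ is a smooth even bump supported in $|t|\le\frac1{32}$. Then $H\ll\rho$. Taking the expectation of $H((Y-x)/\lambda)$ gives Esseen's inequality

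$$Q(Y,\lambda)\ll\lambda^d\int_{|t|\le1/(16\lambda)}|\mathbb E\,e^{i\langle t,Y\rangle}|\,dt. \tag{9}$$

**Lemma 2.3.** *For $t,u,x\in\mathbb R^d$, $a,\lambda>0$, $0\le s\le\infty$ and $\kappa\ge1$,*

$$\psi(t+u)\le2\psi(t)+2\psi(u),\qquad J(2a)\ge2^dJ(a), \tag{10}$$

$$|P_se^{i\langle t,L\rangle}|\le\exp\{-\tfrac12(1-e^{-s})\psi(t)\}, \tag{11}$$

$$R_\kappa\,\rho\big((L-x)/\lambda\big)\ll\lambda^d\int_{|t|\le1/(16\lambda)}\frac{dt}{\kappa+\psi(t)}. \tag{12}$$

*Proof of Lemma 2.3.* Let $\tilde\xi_j$ be the difference of two independent copies of $\xi_j$. Then

$$\psi(t)=2\sum_j\mathbb E\sin^2(\langle t,\tilde\xi_j\rangle/2), \tag{13}$$

which gives the first inequality in (10). In particular $\psi(2t)\le4\psi(t)$, so

$$J(2a)=2^{d+2}\int_{|t|\le a}\frac{|t|^2\,dt}{1+\psi(2t)}\ge2^dJ(a).$$

Put $\theta=1-e^{-s}$ and $\varphi_j=\mathbb Ee^{i\langle t,\xi_j\rangle}$. Then

$$|P_se^{i\langle t,L\rangle}|=\prod_j|(1-\theta)e^{i\langle t,\xi_j\rangle}+\theta\varphi_j|\le\prod_j\big(1-\theta(1-|\varphi_j|)\big).$$

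Since $1-|\varphi_j|\ge\frac12(1-|\varphi_j|^2)$, we get (11).

For (12), apply (8), (9) and (11) to $L(X^s)$ conditionally on $X$, and integrate against $e^{-\kappa s}ds$. The integral over $s$ equals

$$\int_0^1(1-\theta)^{\kappa-1}e^{-\theta\psi(t)/2}d\theta\le\int_0^1e^{-\theta(\kappa-1+\psi(t)/2)}d\theta\le\frac4{\kappa+\psi(t)} .\qquad\square$$

Taking $s=\infty$ in (11), we also obtain from (9) that

$$Q(L,\lambda)\ll\lambda^d\int_{|t|\le1/\lambda}e^{-\psi(t)/2}dt. \tag{14}$$

### 2.3 Proof of Theorem 1.1: a single band of frequencies

We interpolate by means of

$$S_s:=L(X)+W(X^s),\qquad Q^*(\lambda):=\sup_{0\le s\le\infty}Q(S_s,\lambda).$$

Here $S_0=L+W$, while in $S_\infty$ the two summands are independent. Therefore

$$Q(S_\infty,\lambda)\le Q(L,\lambda). \tag{15}$$

Let $B:=\{t:\frac18\le|t|\le\frac12\}$.

**Lemma 2.4.** *Let $G$ be a smooth function supported in $B$, whose derivatives of orders $0,\dots,d+1$ are bounded by a constant depending only on $d$. Let $h(z)=\int G(t)e^{i\langle t,z\rangle}dt$. Then, for all $\mu>0$, $x\in\mathbb R^d$ and $s\ge0$,*

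$$\Big|\mathbb E\,h\Big(\frac{S_s-x}\mu\Big)-\mathbb E\,h\Big(\frac{S_\infty-x}\mu\Big)\Big|^2\ll Q^*(\mu)\,\mathcal E(W)\,\mu^dJ(1/\mu).$$

*Proof of Lemma 2.4.* Dividing $L$ and $W$ by $\mu$ turns $\mathcal E(W)$ into $\mu^{-2}\mathcal E(W)$ and $J(1)$ into $\mu^{d+2}J(1/\mu)$. Shifting $L$ changes neither $\psi$ nor $Q^*$. So we may take $\mu=1$ and $x=0$.

Let $t_0$ minimize $\psi$ on $B$, and put $\kappa:=1+\psi(t_0)$. For $|u|\le\frac1{16}$ we have $\frac1{16}\le|t_0+u|\le1$, and (10) gives $1+\psi(t_0+u)\le2(\kappa+\psi(u))$. Hence

$$\int_{|u|\le1/16}\frac{du}{\kappa+\psi(u)}\ll J(1),\qquad \int_B\frac{dt}{1+\psi(t)}\ll J(1), \tag{16}$$

the second bound being immediate from (3). The first bound is the reason for this choice of $\kappa$: it allows us to use (12), although (12) involves frequencies near zero.

*Separation of $L$ and $W$.* Let $b$ be the standard normal density on $\mathbb R^d$, and let

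$$g(z):=\int G(t)e^{|t|^2/2}e^{i\langle t,z\rangle}dt .$$

Then $h=g*b$, and integration by parts gives $|g|\ll\rho$. For $y\in\mathbb R^d$ put $f_y:=b(W-y)$ and $g_y:=g(L+y)$. We have

$$F(s):=\mathbb E\,h(S_s)=\int\mathbb E\,g_y\,P_sf_y\,dy .$$

If $Z$ is an independent standard normal vector, then (8) gives, for all $0\le s\le\infty$,

$$\int\mathbb E\,|g_y|\,P_sf_y\,dy\ll\mathbb E\,\rho(S_s-Z)\ll Q^*(1). \tag{17}$$

Moreover,

$$\int\big(\sqrt{b(z-y)}-\sqrt{b(z'-y)}\big)^2dy=2-2e^{-|z-z'|^2/8}\le\tfrac14|z-z'|^2,$$

so that $\int\mathcal E(\sqrt{f_y})\,dy\le\frac14\mathcal E(W)$.

Fix $s$. For $0<\tau\le\infty$ put $v_y:=\sqrt{P_sf_y}-\sqrt{P_{s+\tau}f_y}$. By Lemma 2.1,

$$\int\mathcal E(v_y)\,dy\ll\mathcal E(W),\qquad \int\mathbb Ev_y^2\,dy\ll\min\{\tau,1\}\,\mathcal E(W). \tag{18}$$

For $r\ge0$, self-adjointness gives

$$F(s+r)-F(s+r+\tau)=\int\mathbb E\,v_y\big(\sqrt{P_sf_y}+\sqrt{P_{s+\tau}f_y}\big)P_rg_y\,dy .$$

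We apply the Cauchy–Schwarz inequality with the weight $|P_rg_y|$. Since $|P_rg_y|\le P_r|g_y|$, (17) shows that

$$\int\mathbb E\,(P_sf_y+P_{s+\tau}f_y)|P_rg_y|\,dy\le\int\mathbb E\,(P_{s+r}f_y+P_{s+r+\tau}f_y)|g_y|\,dy\ll Q^*(1).$$

Consequently

$$|F(s+r)-F(s+r+\tau)|^2\ll Q^*(1)\int\mathbb E\,v_y^2\,|P_rg_y|\,dy. \tag{19}$$

*The first step.* Take $r=0$ and $\tau=1/\kappa$. By (12) and (16), $\|R_\kappa|g_y|\|_\infty\ll J(1)$ uniformly in $y$. Lemma 2.2, (18) and (19) yield

$$|F(s)-F(s+1/\kappa)|^2\ll Q^*(1)\,\mathcal E(W)J(1). \tag{20}$$

*The remaining steps.* Let $r_i:=2^i/\kappa$, and let $m\ge0$ be the first index with $r_m\ge1$. Then $r_m\le2$. For $0<r\le2$ we have $1-e^{-r}\ge r/3$. Using (11), the bound $1+\psi\ge\kappa$ on $B$, and (16), we get

$$|P_rg_y|\ll\int_Be^{-r\psi(t)/6}dt\ll\int_B\frac{dt}{r^2(1+\psi(t))^2}\ll\frac{J(1)}{r^2\kappa}.$$

Use (19) with $r=\tau=r_i$ for $i<m$, and with $r=r_m$, $\tau=\infty$ for $i=m$. In each case $\min\{\tau,1\}\le r_i$. By (18), the left side of (19) is therefore

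$$\ll Q^*(1)\,\mathcal E(W)J(1)/(r_i\kappa)=2^{-i}Q^*(1)\,\mathcal E(W)J(1).$$

These increments, together with the one in (20), add up to $F(s)-F(\infty)$. Since $\sum_i2^{-i/2}<\infty$, the lemma follows. $\square$

### 2.4 Proof of Theorem 1.1: summation over the bands

Let $\zeta$ be smooth, equal to 1 for $|t|\le\frac14$ and to 0 for $|t|\ge\frac12$. The function $\omega(t):=\zeta(t)-\zeta(2t)$ is supported in $B$, and $\sum_{k\ge0}\omega(2^kt)=1$ for $0<|t|\le\frac14$. With $\mu_k:=2^k\lambda$, we obtain the uniformly convergent expansion

$$H(z/\lambda)=\sum_{k\ge0}2^{-kd}h_k(z/\mu_k),\qquad h_k(z):=\int\widehat H(2^{-k}t)\,\omega(t)\,e^{i\langle t,z\rangle}dt .$$

Lemma 2.4 applies to every $h_k$, with constants independent of $k$. By (8) and (10),

$$Q^*(\mu_k)\ll2^{kd}Q^*(\lambda),\qquad \mu_k^dJ(1/\mu_k)\le\lambda^dJ(1/\lambda).$$

Put $V:=\mathcal E(W)\lambda^dJ(1/\lambda)$. For all $s$ and $x$ it follows that

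$$\mathbb E\,H\Big(\frac{S_s-x}\lambda\Big)\ll\mathbb E\,H\Big(\frac{S_\infty-x}\lambda\Big)+\sum_{k\ge0}2^{-kd/2}\big(Q^*(\lambda)V\big)^{1/2}.$$

The first term on the right is $\ll Q(L,\lambda)$, by (8) and (15). Taking the supremum over $s$ and $x$ gives

$$Q^*(\lambda)\ll Q(L,\lambda)+\big(Q^*(\lambda)V\big)^{1/2}.$$

As $Q^*(\lambda)$ is finite, $Q^*(\lambda)\ll Q(L,\lambda)+V$. Since $Q(L+W,\lambda)\le Q^*(\lambda)$, this proves (4). $\square$

### 2.5 Proof of Theorem 1.2

Chebyshev's inequality and (8) give

$$Q(L,\lambda)\gg\min\{\lambda,1\}. \tag{21}$$

For the upper bound in (7) we may assume, by monotonicity, that $\lambda\ge\lambda_*$. If $\lambda\ge1$, the bound follows from (21). Otherwise $a_*>1$ and $\delta^2J(1/\lambda)\le1$, so Theorem 1.1 gives $M(\lambda,\delta)\ll Q(L,\lambda)+\lambda\ll Q(L,\lambda)$.

The choice $\mathbb T=L$ shows that $M(\lambda,\delta)\ge Q(L,\lambda)$. It remains to construct an admissible statistic with an atom of mass $\gg\lambda_*$. We start from the observations $X_j=\xi_j$ and write $a:=a_*$. Let $t_0$ minimize $\psi$ on $[a/2,a]$, and put

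$$\kappa:=1+\psi(t_0),\qquad \Gamma:=\frac1a\int_{-a}^a\frac{dt}{\kappa+\psi(t)} .$$

For $a/2\le|t|\le a$ we have $\kappa+\psi(t)\le2(1+\psi(t))$. Hence (6) and (10) give

$$\delta^{-2}\le J(a)\le2\big(J(a)-J(a/2)\big)\le4a^3\Gamma. \tag{22}$$

**Lemma 2.5.** *There exist $x\in\mathbb R$, a number $m\ge c_0/a$, where $c_0>0$ is an absolute constant, and a statistic $v$ with $0\le v\le1$, such that*

$$\mathbb P(x\le L\le x+1/a,\ v=1)\gg m,\qquad \mathcal E(v)+\kappa\,\mathbb Ev^2\ll m/\Gamma .$$

*Proof of Lemma 2.5.* Put

$$k_x:=I\{x\le L\le x+1/a\},\quad m_x:=\mathbb Ek_x,\quad U_x:=R_\kappa k_x,\quad z_x:=\mathbb E\,k_xU_x .$$

Then $a\int m_x\,dx=1$. By (12), $U_x\le c_1\Gamma$ with an absolute constant $c_1$, so $z_x\le c_1\Gamma m_x$.

We need a matching lower bound on average. The variable $Y_s:=L(X)-L(X^s)$ has the characteristic function

$$\prod_j\Big(1-(1-e^{-s})\big(1-|\mathbb Ee^{it\xi_j}|^2\big)\Big).$$

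It is non-negative, and it is at least $e^{-2s\psi(t)}$ for $s\le\frac12$. For such $s$,

$$a\int\mathbb E\,k_xP_sk_x\,dx=\mathbb E(1-a|Y_s|)_+=\frac1{2\pi a}\int\Big(\frac{\sin(t/2a)}{t/2a}\Big)^2\mathbb Ee^{itY_s}dt\gg\frac1a\int_{-a}^ae^{-2s\psi(t)}dt .$$

Integration against $e^{-\kappa s}ds$ over $[0,\frac12]$ gives $a\int z_x\,dx\ge c_2\Gamma$ with an absolute constant $c_2>0$.

Let $C:=\{x:m_x<c_0/a\}$. For any $K>0$, distinguishing $|x|\le K+1$ from $|x|>K+1$ and using $a\ge1$, we have

$$a\int_Cm_x\,dx\le2(K+1)c_0+\mathbb P(|L|>K)\le2(K+1)c_0+K^{-2}.$$

Choose absolute constants $K$ and $c_0$ that make this at most $c_2/(2c_1)$. Then the complement of $C$ contributes at least $c_2\Gamma/2$ to $a\int z_x\,dx$. So some $x\notin C$ satisfies $z_x\ge c_2\Gamma m_x/2$.

For this $x$ take $m:=m_x$ and $v:=\min\{1,4U_x/(c_2\Gamma)\}$. The first assertion follows from

$$\tfrac12c_2\Gamma m\le z_x\le\tfrac14c_2\Gamma m+c_1\Gamma\,\mathbb P(k_x=1,\ v=1).$$

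Truncation increases neither $\mathcal E$ nor the second moment. Hence

$$\mathcal E(v)+\kappa\mathbb Ev^2\ll\Gamma^{-2}\big(\mathcal E(U_x)+\kappa\mathbb EU_x^2\big)=\Gamma^{-2}z_x\ll m/\Gamma.\qquad\square$$

Now consider the sawtooth function $\sigma(z):=t_0^{-1}\arcsin(\sin t_0z)$. It equals $z$ on $[0,1/a]$, it is 1-Lipschitz, and it has period $2\pi/t_0$. Thus

$$|\sigma(z)|\ll a^{-1},\qquad |\sigma(z)-\sigma(z')|\ll a^{-1}|\sin(t_0(z-z')/2)| .$$

Put $W_0:=-v\,\sigma(L-x)$. On the event of Lemma 2.5 we have $L+W_0=x$, so

$$\mathbb P(L+W_0=x)\gg m. \tag{23}$$

With $\tilde\xi_j=L(X)-L(X^{(j)})$, the bounds for $\sigma$ give

$$a^2\mathcal E(W_0)\ll\mathcal E(v)+\sum_j\mathbb E\,v^2\sin^2(t_0\tilde\xi_j/2).$$

Here $v^2\le2(\mathbb E_jv)^2+2(D_jv)^2$, and $\mathbb E_jv$ is independent of $\tilde\xi_j$. By (13), the last sum is at most $\psi(t_0)\mathbb Ev^2+2\mathcal E(v)$. Lemma 2.5 and (22) now yield

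$$\mathcal E(W_0)\ll m/(a^2\Gamma)\ll am\,\delta^2. \tag{24}$$

Finally we switch $W_0$ on only with a small probability. This removes both its linear part and the factor $am$ in (24). Let $q^2:=c_3/(am)$ with an absolute constant $0<c_3\le c_0$, so that $q\le1$. Let $Z_1,\dots,Z_n$ be i.i.d. and independent of $X$, equal to each of $\pm1$ with probability $q/(2n)$ and to 0 otherwise. Put $\chi:=\sum_{i<j}Z_iZ_j$. Then

$$\mathbb E(\chi\mid Z_j)=0,\qquad \mathcal E(\chi)=2\,\mathbb E\chi^2\le q^2 .$$

The event that exactly two of the $Z_j$ are non-zero, and that these two are equal, shows that $\mathbb P(\chi=1)\gg q^2$.

Consider

$$\mathbb T:=L+\chi\,(W_0-\mathbb EW_0)$$

as a statistic of the independent pairs $(\xi_j,Z_j)$. Its first order components are $T_j=\xi_j$. By independence of $\chi$ and $W_0$, and by (24),

$$\mathcal E(\mathbb T-L)\le\mathbb E\chi^2\,\mathcal E(W_0)+\mathcal E(\chi)\operatorname{var}W_0\le\tfrac32q^2\mathcal E(W_0)\ll c_3\delta^2 .$$

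So $\mathbb T$ is admissible if $c_3$ is small enough. By (23),

$$\mathbb P(\mathbb T=x-\mathbb EW_0)\gg q^2m\gg\lambda_* .$$

If the $\xi_j$ are identically distributed, then $R_\kappa$ commutes with permutations of the sample. In that case $v$, $W_0$ and $\mathbb T$ are symmetric. This completes the proof. $\square$

## 3 Applications

### 3.1 Vector-valued statistics

We first extend (2) to $\mathbb R^d$, with first differences in place of second ones.

**Corollary 3.1.** *Let $\mathbb T$ be a square integrable $\mathbb R^d$-valued statistic whose linear part has the identity covariance matrix, and let $\beta=\sum_j\mathbb E|T_j|^3<\infty$. Then, for all $\lambda\ge0$,*

$$Q(\mathbb T,\lambda)\ll\lambda^d+\beta^d+\mathcal E(\mathbb T-\mathbb T_1).$$

*Proof of Corollary 3.1.* We may assume that $\lambda\ge2\beta$. Since $1-\cos u\ge u^2/2-|u|^3/6$, (13) gives

$$\psi(t)\ge|t|^2-\tfrac43\beta|t|^3\ge\tfrac13|t|^2\qquad\text{for }|t|\le1/\lambda .$$

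Hence $\lambda^dJ(1/\lambda)\ll1$, and $Q(\mathbb T_1,\lambda)\ll\lambda^d$ by (14). Now apply Theorem 1.1. $\square$

By (5), the case $d=1$ contains (2). For $d=2$, in the usual situation $\beta=O(n^{-1/2})$ and $\Delta^2=O(n^{-1})$, we get the order $\lambda^2+n^{-1}$. Normal approximation over convex sets gives only $\lambda^2+n^{-1/2}$.

None of the three exponents can be improved. For $\lambda^d$ take normal sums, and for $\beta^d$ take sums of vectors of independent signs. For the last term, take $\mathbb T=L\eta/(1-p)$, where $L$ is a standardized sum and $\eta\in\{0,1\}$ is a further observation with $\mathbb P(\eta=0)=p\le\frac12$. This statistic has an atom of mass $p$, and $\mathcal E(\mathbb T-\mathbb T_1)\le4dp$.

### 3.2 Symmetric statistics with a non-lattice linear part

Fix a real random variable $Y$ with mean 0, variance 1 and characteristic function $\varphi$. Let each $\xi_j$ be distributed as $n^{-1/2}Y$. In this subsection constants may depend on the law of $Y$, and $\|u\|$ denotes the distance from $u$ to $\mathbb Z$.

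**Corollary 3.2.** *Let $0\le\lambda\le1$ and $n\ge2$.*

(i) *If $Y$ is non-lattice and $\delta^2=o(n^{-1/2})$, then $M(\lambda,\delta)\ll\lambda+o(n^{-1/2})$.*

(ii) *If $\limsup_{|u|\to\infty}|\varphi(u)|<1$, there is $c>0$ such that, for $e^{-cn}\le\delta^2\le1$,*
$$M(\lambda,\delta)\asymp\lambda+\delta^2+(\delta^2/n)^{1/3}.$$

(iii) *If $Y$ takes exactly three values $y$, $y+h$, $y+\theta h$, where $h>0$ and $\inf_{k\ge1}k\|k\theta\|>0$, then*
$$M(\lambda,n^{-1/2})\asymp\lambda+n^{-2/3}(\log n)^{1/3}.$$

*The lower bounds are attained by symmetric statistics of i.i.d. samples.*

Thus the term $n^{-1/2}$ in (2) can be improved for every non-lattice $Y$, provided that $\delta^2=o(n^{-1/2})$. For $\delta^2=n^{-1}$, part (ii) gives the order $n^{-2/3}$. So the order $n^{-1}$, which follows from the expansion of Bentkus, Götze and Van Zwet (1997) under their additional conditions, cannot be deduced from first differences.

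*Proof of Corollary 3.2.* We have $\psi(t)=n(1-|\varphi(t/\sqrt n)|^2)$. By (10), if $a\gg1$ and $\delta^2J(a)\asymp1$, then $\lambda_*\asymp1/a$.

(i) There is $u_0>0$ such that $\psi(t)\gg t^2$ for $|t|\le u_0\sqrt n$. For fixed $K\ge1$ we have $\psi(t)\ge c_Kn$ for $u_0\sqrt n\le|t|\le K\sqrt n$. Hence $J(K\sqrt n)\le C_K\sqrt n$, and $\lambda_*\le1/(K\sqrt n)$ for large $n$. For large $n$, (14) also gives $Q(L,\mu)\ll\mu$ whenever $\mu\ge1/(K\sqrt n)$, with a constant independent of $K$. Apply (7) and let $K$ grow.

(ii) Here $\psi(t)\asymp\min\{t^2,n\}$. So $J(a)\asymp a+a^3/n$ for $a\ge\frac12$, and $\lambda_*\asymp\delta^2+(\delta^2/n)^{1/3}$. By (14), $Q(L,\mu)\ll\mu+e^{-cn}$. The claim follows from (7) and (21).

(iii) Write $ht/(2\pi\sqrt n)=k+r$ with $k\in\mathbb Z$ and $|r|\le\frac12$. By (13),

$$\psi(t)\asymp n\big(r^2+\|(k+r)\theta\|^2\big)\asymp n\big(r^2+\|k\theta\|^2\big).$$

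For $1\le k\le\sqrt n$ we have $n\|k\theta\|^2\gg1$, and therefore

$$\int_{-1/2}^{1/2}\frac{dr}{1+nr^2+n\|k\theta\|^2}\asymp\frac1{n\|k\theta\|}.$$

Let $a_K:=2\pi\sqrt n\,(K+\frac12)/h$, where $K$ is an integer with $2\le K\le\sqrt n$. Then

$$J(a_K)\asymp\sqrt n\Big(1+\sum_{k\le K}\frac{k^2}{\|k\theta\|}\Big)\asymp\sqrt n\,K^3\log K .$$

We used the classical estimate $\sum_{k\le K}\|k\theta\|^{-1}\asymp K\log K$. Its upper half holds because the points $k\theta$, $|k|\le K$, are $c/K$-separated modulo 1, and its lower half follows from the pigeonhole principle. Applied also with $\epsilon K$ in place of $K$, it shows that the terms with $k>\epsilon K$ already contribute $\gg K\log K$ for a small fixed $\epsilon$. This justifies inserting the factor $k^2$.

We may assume that $n$ is large. Taking $K\asymp n^{1/6}(\log n)^{-1/3}$ gives $n^{-1}J(a_K)\asymp1$, so $\lambda_*\asymp n^{-2/3}(\log n)^{1/3}$. For this $K$,

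$$\int_{|t|\le a_K}e^{-\psi(t)/2}dt\ll1+\sum_{k\le K}e^{-cn/k^2}\ll1 .$$

By (14), $Q(L,\mu)\ll\mu$ for $\mu\ge1/a_K$. The claim follows from (7) and (21). $\square$

### 3.3 Perturbed sums of random signs

Let $L=\sum_jw_j\varepsilon_j$, where $w\in\mathbb R^n$ is a unit vector and the $\varepsilon_j$ are independent symmetric signs. For $\alpha>0$ and $0<\gamma<1$, the least common denominator of Rudelson and Vershynin (2009) is

$$D:=\inf\big\{u>0:\ \operatorname{dist}(uw,\mathbb Z^n)<\min\{\gamma u,\alpha\}\big\}.$$

**Corollary 3.3.** *For every real function $W$ of $\varepsilon_1,\dots,\varepsilon_n$ and every $\lambda\ge1/D$,*

$$Q(L+W,\lambda)\ll\frac\lambda\gamma+e^{-2\alpha^2}+\mathcal E(W)\Big(\frac1{\gamma^2}+\frac1{\alpha^2\lambda^2}\Big).$$

*Proof of Corollary 3.3.* For $|t|\le1/\lambda$,

$$\psi(t)=\sum_j\sin^2(tw_j)\ge4\operatorname{dist}(tw/\pi,\mathbb Z^n)^2\ge4\min\{\gamma^2t^2/\pi^2,\alpha^2\}.$$

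By (14), $Q(L,\lambda)\ll\lambda/\gamma+e^{-2\alpha^2}$. Also $\lambda J(1/\lambda)\ll\gamma^{-2}+(\alpha\lambda)^{-2}$. Theorem 1.1 completes the proof. $\square$

For $W=0$ this is the small ball estimate of Rudelson and Vershynin for random signs. The corollary extends it to perturbations of arbitrary degree, at a cost that involves only their total influence $\mathcal E(W)$.
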